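# Sharp Global Linear Convergence Rates for Learning Graphs from Smooth Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Yao, and So proved that their proximal ADMM for static and time-varying graph learning, pADMM-GL, converges linearly after an unspecified number of iterations and with an unspecified factor. In this paper, we determine the rate of this method. We first prove an error bound that holds on the whole space with an explicit constant, despite the logarithmic barrier. We deduce that pADMM-GL contracts from the first iteration, at an explicit rate that is the same for all initial points. Consider $m$ nodes, $T$ time slots, and a penalty on sparse temporal variation. With explicit parameters, the method halves its error every $\mathcal O(mT\chi)$ iterations, where $\chi$ is computed from the model parameters and the nearest-neighbor distances. For the static and Tikhonov-regularized models, the count is $\mathcal O(\sqrt m\,\chi)$. We show that no fixed choice of penalty parameter and step sizes improves either order. Finally, we show that a randomized method based on a different splitting needs only $\mathcal O(\chi\log(m\chi/\varepsilon))$ passes over the data to reach relative accuracy $\varepsilon$ in the sparse-variation model. Its rate is better by a factor of order $mT$.**

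***Index Terms*—Graph learning, proximal ADMM, global error bound, iteration complexity, lower bound**

## I. Introduction

In many signal processing tasks, the graph that relates the measured entities has to be estimated from the measurements. A widely used principle is to look for a graph on which the measurements are smooth [2], [3]. The resulting convex programs have one variable for each pair of nodes in each time slot, so they are usually solved by first-order methods. We study how the number of iterations grows with the size of the problem.

### A. Models for Learning Graphs from Smooth Signals

Suppose that $m\ge2$ nodes are observed in $T\ge1$ time slots. Let $\tilde x_i^{(t)}$ collect the values at node $i$ in slot $t$, and put $D^{(t)}_{ij}:=\|\tilde x_i^{(t)}-\tilde x_j^{(t)}\|_2^2$. The unified model of Wang, Yao, and So [1] minimizes

$$\sum_{t=1}^T\Big(\|W^{(t)}\odot D^{(t)}\|_{1,1}-\alpha\mathbf 1^\top\log(W^{(t)}\mathbf 1)+\frac\beta2\|W^{(t)}\|_F^2\Big)+\frac\gamma2\sum_{(s,t)\in\mathcal M}\mathcal R(W^{(s)}-W^{(t)})\tag{1}$$

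over symmetric non-negative matrices $W^{(t)}$ with zero diagonal. Here, $\alpha,\beta>0$, $\gamma\ge0$, and $\mathcal M$ is the edge set of a temporal graph on $\{1,\dots,T\}$. The usual temporal graph is the chain $\{(1,2),\dots,(T-1,T)\}$.

We call (1) the *$\ell_1$ model* if $\mathcal R=\|\cdot\|_{1,1}$ [5], [6], and the *Tikhonov model* if $\mathcal R=\|\cdot\|_F^2$ [4]. The static model [3] is the Tikhonov model with $T=1$ and $\gamma=0$.

### B. Existing Optimization Methods

The works [3]–[5] solve instances of (1) by primal–dual methods. For the static model, the accelerated dual method of [7] has a global but sublinear rate.

The closest work to ours is [1], which introduces pADMM-GL. It proves an error bound near the set of Karush-Kuhn-Tucker (KKT) points [1, Theorem 2]. Using [8], it concludes that some contraction factor $\mu<1$ applies after sufficiently many iterations [1, Theorem 3]. The proof rests on the metric subregularity of piecewise polyhedral mappings, and it estimates neither $\mu$ nor the length of the initial phase. Later work gives a local linear rate for signed graphs [9] and linear rates for a static model with hidden nodes [10]. These papers do not address the dependence on $m$ and $T$ in (1).

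General convergence theory does not settle this dependence either. The explicit linear rates in [11], [12] need smoothness assumptions that (1) violates. The rates in [13]–[15] are expressed through regularity constants, which must be estimated for each problem. Moreover, under metric subregularity alone, the last-iterate complexity of primal–dual methods is quadratic in the regularity constant [15]. Averaging and restarts are used in [13], [14] to avoid this loss.

### C. Our Contributions

Our bounds involve a quantity $\chi\ge\sqrt2$, defined in (4) below. It depends on the data only through the largest nearest-neighbor distance.

- We prove an explicit global error bound for (1), for both regularizers and every temporal graph (Theorem 1). In particular, the neighborhood in [1, Theorem 2] can be taken to be the whole space (Corollary 2).
- We prove an explicit linear rate for the unmodified pADMM-GL. It holds from the first iteration, uniformly over initial points, and for all parameters allowed in [1, Theorem 3] (Theorem 2). It also yields a formula for the parameters (Corollary 1).
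- On the chain, we prove a matching lower bound that applies to all admissible parameters (Theorem 3).
- We show that the factors $m$ and $T$ can be removed from the rate by changing the splitting (Theorem 4).

Table I summarizes the results on the chain. A *pass* means $\mathcal O(Tm^2)$ arithmetic operations, which is the cost of one iteration of pADMM-GL.

| Method | Static model | $\ell_1$ model |
|---|---|---|
| pADMM-GL, analysis in [1] | local, not quantified | local, not quantified |
| pADMM-GL, best parameters (Corollary 1, Theorem 3) | $\Theta(\sqrt m\,\chi)$ | $\Theta(mT\chi)$ |
| Method (15), deterministic | $\mathcal O(\sqrt m\,\chi)$ | $\mathcal O(\sqrt m\,\chi)$ |
| Method (15), randomized | $\mathcal O(\chi)$ | $\mathcal O(\chi)$ |

TABLE I: Worst-case number of passes per halving of the error bound

Several tools come from earlier work. The proximal point view of primal–dual methods is due to [17]. Lemma 2 is a one-sided version, for graphs, of a bound of Ene, Nguyen, and Végh [16]. Linearization at a solution is a standard way to compute local rates; see, e.g., [18]. The iteration in Section IV and its Lyapunov analysis are those of [19], [20]. There, our contribution is the multiplier bound and the splitting that make the rate independent of the dimensions.

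### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. Inequalities between vectors, the positive part $(\cdot)_+$, and scalar functions of vectors are understood element-wise. For a positive definite matrix $P$, the associated inner product, norm, and distance are $\langle\cdot,\cdot\rangle_P$, $\|\cdot\|_P$, and $\mathrm{dist}_P$. We use $[a;b]$ for stacked vectors, $\iota_{\mathcal A}$ for the convex indicator of a set $\mathcal A$, and $\mathrm{prox}_f(a):=\arg\min_b\{f(b)+\frac12\|b-a\|^2\}$.

### E. Paper Organization

Section II recalls the formulation and method of [1]. Section III contains the error bound, the global rate, and the lower bound. Section IV presents the faster method, and Section V concludes. Most proofs are in the Appendix.

## II. Optimization Framework

### A. Problem Reformulation

Let $p:=m(m-1)/2$. Let $w,d\in\mathbb R^{Tp}$ stack the entries above the diagonals of the matrices $W^{(t)}$ and $D^{(t)}$, respectively. Let $S\in\{0,1\}^{m\times p}$ be the node–pair incidence matrix.

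Let $E$ be the signed incidence matrix of $\mathcal M$, with one row per edge. We allow additional zero rows, as in [1, (12)]. Let $\Delta$ be the larger of $1$ and the maximum degree of $\mathcal M$. Put

$$B:=I_T\otimes S,\qquad B':=E\otimes I_p,\qquad C:=[B;B'].$$

Since $\|B\|^2=2(m-1)$ and $\|B'\|^2\le2\Delta$, we have

$$2(m-1)\le\|C\|^2\le L^2:=2(m-1+\Delta).$$

As in [1], Problem (1) is equivalent to

$$\min_{w,\ v=[v_1;v_2]}\ f(w)+g(v)\quad\text{s.t.}\quad Cw=v,\tag{2}$$

where

$$f(w):=2d^\top w+\beta\|w\|^2+\iota_{\{w\ge0\}}(w),\qquad g(v):=-\alpha\mathbf 1^\top\log v_1+g_2(v_2).$$

Here, $g_2=\gamma\|\cdot\|_1$ in the $\ell_1$ model and $g_2=\gamma\|\cdot\|^2$ in the Tikhonov model. The set of KKT points is $\mathbb O^*:=\Pi^{-1}(0)$, where

$$\Pi(w,v,\lambda):=\big[\partial f(w)-C^\top\lambda;\ \ \partial g(v)+\lambda;\ \ Cw-v\big].\tag{3}$$

The function $f$ is strongly convex, and the feasible point $(\mathbf 1,C\mathbf 1)$ is interior to the domain of the objective. Hence $\mathbb O^*=\{w^*\}\times\{v^*\}\times\mathbb Y^*$ for a non-empty closed convex set $\mathbb Y^*$. All multipliers $\lambda^*=[\lambda_1^*;\lambda_2^*]\in\mathbb Y^*$ share the block $\lambda_1^*=\alpha/v_1^*$. In the $\ell_1$ model, $\lambda_2^*$ need not be unique.

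Let $\delta:=\max_{t,i}\min_{j\ne i}D_{ij}^{(t)}$, and define

$$\Lambda:=\begin{cases}2\delta+\gamma\Delta+\sqrt{2\alpha\beta}&(\ell_1\text{ model}),\\ 2\delta+\sqrt{2\alpha(\beta+\gamma\Delta)}&(\text{Tikhonov model}),\end{cases}\qquad\chi:=\frac{\Lambda}{\sqrt{\alpha\beta}}.\tag{4}$$

These quantities control the solution as follows.

**Lemma 1.** *We have $0<\lambda_1^*\le\Lambda\mathbf 1$ and $\dfrac{\alpha T}{2\beta\chi^2}\le\|w^*\|^2\le\dfrac{\alpha Tm}{2\beta}$.*

The proof is in Appendix A.

### B. The pADMM-GL Iteration

Let $\mathcal L(w,v;\lambda):=f(w)+g(v)-\lambda^\top(Cw-v)$ and $\mathcal L_\rho:=\mathcal L+\frac\rho2\|Cw-v\|^2$. We call $\rho,\tau_1,\tau_2>0$ *admissible* if $\rho\tau_1\|C\|^2<1$ and $\rho\tau_2<1$. This is the hypothesis of [1, Theorem 3]. Put $G:=I/\tau_1-\rho C^\top C$ and $h:=1/\tau_2-\rho$. Starting from any $(w^0,v^0,\lambda^0)$, pADMM-GL [1, (18a)–(18c)] computes

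$$w^{k+1}=\arg\min_w\ \mathcal L_\rho(w,v^k;\lambda^k)+\tfrac12\|w-w^k\|_G^2,\tag{5a}$$

$$v^{k+1}=\arg\min_v\ \mathcal L_\rho(w^{k+1},v;\lambda^k)+\tfrac h2\|v-v^k\|^2,\tag{5b}$$

$$\lambda^{k+1}=\lambda^k-\rho(Cw^{k+1}-v^{k+1}).\tag{5c}$$

Steps (5a) and (5b) apply $\mathrm{prox}_{\tau_1f}$ and $\mathrm{prox}_{\tau_2g}$ to linear functions of the current iterates.

It is convenient to shift the index of $w$. For $k\ge0$, set

$$u^k:=[w^{k+1};v^k;\lambda^k],\qquad P:=\begin{bmatrix}I/\tau_1&0&-C^\top\\0&hI&0\\-C&0&I/\rho\end{bmatrix}.\tag{6}$$

The matrix $P$ is positive definite, because $\|[w;v;\lambda]\|_P^2=\|w\|_G^2+h\|v\|^2+\|\lambda-\rho Cw\|^2/\rho$.

For $k\ge1$, the optimality conditions of (5a) and (5b), combined with (5c), read

$$\begin{aligned}(w^k-w^{k+1})/\tau_1-C^\top(\lambda^{k-1}-\lambda^k)&\in\partial f(w^{k+1})-C^\top\lambda^k,\\ h(v^{k-1}-v^k)&\in\partial g(v^k)+\lambda^k,\\ -C(w^k-w^{k+1})+(\lambda^{k-1}-\lambda^k)/\rho&=Cw^{k+1}-v^k.\end{aligned}$$

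In other words, pADMM-GL is the proximal point iteration

$$P(u^{k-1}-u^k)\in\Pi(u^k).\tag{7}$$

## III. Convergence Analysis of pADMM-GL

### A. Global Error Bound

We measure the quality of a candidate multiplier $y$ by two residuals, one for $g$ and one for $f$:

$$\psi(y):=\sup_v\big\{g(v^*)-g(v)-y^\top(v-v^*)\big\},\qquad r(y):=\big(C^\top y-2d-2\beta w^*\big)_+.\tag{8}$$

The function $\psi$ is convex and takes values in $[0,+\infty]$.

**Theorem 1.** *Let $\vartheta:=T\sqrt{2m}$ in the $\ell_1$ model and $\vartheta:=1$ in the Tikhonov model. Put $\Gamma:=128\,\vartheta^2\Lambda^2/\alpha$. Then, for every temporal graph and every $y$,*

$$\mathrm{dist}^2(y,\mathbb Y^*)\le\Gamma\Big(\psi(y)+\frac{\|r(y)\|^2}{4\beta}\Big).\tag{9}$$

There are two obstacles to such a bound. The first is that $\psi$ grows only linearly in $y_1$, so the barrier alone gives no global constant. However, a large coordinate of $y_1$ forces a large residual on the pair formed by that node and its nearest neighbor.

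The second obstacle is that $\psi$ has no curvature in $y_2$ in the $\ell_1$ model. Here, we regard $y_2$ as a collection of flows on the temporal graph and correct them using the following lemma; cf. [16].

**Lemma 2.** *Suppose that $\|z\|_\infty\le\gamma$, $\|z^*\|_\infty\le\gamma$, and $E^\top z^*\le b$. Then, there is a vector $z'$ with $\|z'\|_\infty\le\gamma$, $E^\top z'\le b$, and $\|z'-z\|\le T\,\|(E^\top z-b)_+\|$.*

Lemma 2 and Theorem 1 are proved in Appendices B and C.

### B. Global Linear Convergence

We can now state our main result.

**Theorem 2.** *Let $\rho,\tau_1,\tau_2$ be admissible, and put*

$$N:=\max\Big\{\frac4{\rho\tau_2},\ \frac1{\beta\rho\tau_1\tau_2},\ \frac\Gamma\rho\Big\},\qquad K:=\lceil128N\rceil.\tag{10}$$

*Then, for every initial point and every $k\ge0$,*

$$\mathrm{dist}_P^2(u^{k+1},\mathbb O^*)\le\Big(1+\frac1{2N^2}\Big)^{-1}\mathrm{dist}_P^2(u^k,\mathbb O^*),\tag{11}$$

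$$\mathrm{dist}_P^2(u^{k+K},\mathbb O^*)\le\frac34\,\mathrm{dist}_P^2(u^k,\mathbb O^*).\tag{12}$$

*Moreover, $u^k$ converges to a point $u^\infty\in\mathbb O^*$, and $\|u^k-u^\infty\|_P\le2\,\mathrm{dist}_P(u^k,\mathbb O^*)$.*

Inequality (11) is a global and explicit counterpart of [1, Theorem 3]. On its own, it would give a complexity of order $N^2$. Inequality (12) reduces this to $N$, without averaging or restarting the method.

The proof uses the next lemma, which is established in Appendix D. Part (2) says that the average multiplier over a window is nearly optimal. Part (3) says that the last iterate is close to this average, unless the method has already made substantial progress in the window.

**Lemma 3.** *Let $u^0,\dots,u^J$ satisfy (7), and let $u^*\in\mathbb O^*$. Define*

$$R:=\|u^0-u^*\|_P,\qquad\Omega:=\tfrac12\big(R^2-\|u^J-u^*\|_P^2\big),\qquad s:=\|u^J-u^0\|_P/J,$$

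*as well as $c^k:=[w^*;v^*;\lambda^k]$ and $\bar c:=\frac1J\sum_{k=1}^Jc^k$. Then, $\|u^k-u^*\|_P$ is non-increasing in $k$, and the following hold:*

1. $\sum_{k=1}^J\|u^k-u^{k-1}\|_P^2\le2\Omega$ *and* $\sum_{k=1}^J\|u^k-c^k\|_P^2\le N\Omega$;
2. $\mathrm{dist}_P(\bar c,\mathbb O^*)\le\big(N\Omega/J+N^2s^2/2\big)^{1/2}+\sqrt N\,s/2$;
3. $\|u^J-\bar c\|_P^2\le2\Omega+N\Omega/J+4R\sqrt{N\Omega/J}$.

*Proof of Theorem 2.* It suffices to prove (11) and (12) for $k=0$. Note that $N\ge4$.

For $J=1$, we have $\bar c=c^1$ and $s^2\le2\Omega$. Parts (1) and (2) then give, for any $u^*\in\mathbb O^*$,

$$\mathrm{dist}_P(u^1,\mathbb O^*)\le\Big(\sqrt N+\sqrt{N+N^2}+\sqrt{N/2}\Big)\sqrt\Omega\le2N\sqrt\Omega.\tag{13}$$

Now let $u^*$ be the point of $\mathbb O^*$ nearest to $u^0$ in the $P$-norm. For every $J$,

$$\mathrm{dist}_P^2(u^J,\mathbb O^*)\le R^2-2\Omega.\tag{14}$$

Combining (13) and (14) proves (11).

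Next, take $J=K$. Since $\Omega\le R^2/2$ and $s\le2R/K$, we have

$$N\Omega/K\le R^2/256,\qquad Ns\le R/64,\qquad\sqrt N\,s/2\le R/256.$$

Part (2) gives $\mathrm{dist}_P(\bar c,\mathbb O^*)\le0.07R$. Part (3) gives $\|u^K-\bar c\|_P^2\le2\Omega+0.26R^2\le(1.13R)^2$. Hence

$$\mathrm{dist}_P^2(u^K,\mathbb O^*)\le2\Omega+\big(0.26+2\cdot1.13\cdot0.07+0.07^2\big)R^2\le2\Omega+\tfrac12R^2.$$

Adding (14) eliminates $\Omega$ and proves (12).

Finally, the distance to each KKT point is non-increasing. Thus $\|u^j-u^k\|_P\le2\,\mathrm{dist}_P(u^k,\mathbb O^*)$ for all $j\ge k$, which gives the last assertion. ∎

Balancing the last two terms in (10) yields a choice of parameters.

**Corollary 1.** *Let $\rho=\sqrt{\beta\Gamma}/(2L)$, $\tau_1=1/(2\rho L^2)$, and $\tau_2=1/(2\rho)$. Then,*

$$N=2L\sqrt{\Gamma/\beta}=32\,\vartheta\chi\sqrt{m-1+\Delta}.$$

*In particular, on the chain and for $\varepsilon\le1/2$, pADMM-GL multiplies $\mathrm{dist}_P(\cdot,\mathbb O^*)$ by at most $\varepsilon$ within $\mathcal O(mT\chi\log(1/\varepsilon))$ iterations for the $\ell_1$ model. For the static and Tikhonov models, $\mathcal O(\sqrt m\,\chi\log(1/\varepsilon))$ iterations suffice. The implied constants are absolute.*

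Inequality (13) also makes the error bound of [1, Theorem 2] global. That bound concerns the residual

$$\Pi^{\rm p}(w,v,\lambda):=\big[w-\mathrm{prox}_f(w+C^\top\lambda);\ \ v-\mathrm{prox}_g(v-\lambda);\ \ Cw-v\big].$$

**Corollary 2.** *For any admissible parameters and every $u=[w;v;\lambda]$,*

$$\mathrm{dist}(u,\mathbb O^*)\le\Big(1+\frac{5N^2(2+L)}{\lambda_{\min}(P)}\Big)\|\Pi^{\rm p}(u)\|.$$

The proof is in Appendix E.

### C. Sharpness of the Rate

We now show that no tuning improves the orders in Corollary 1. Let $m=2n\ge4$, and split the nodes into two halves of size $n$. Call a pair a *cross pair* if its nodes lie in different halves, and an *inner pair* otherwise. In every time slot, set

$$\tilde x_i:=\sqrt{\frac{\delta n}{2(n-1)}}\Big(\mathbf e_i-\frac1n\mathbf 1_{H(i)}\Big)\in\mathbb R^m,$$

where $\mathbf e_i$ is the $i$-th unit vector and $\mathbf 1_{H(i)}$ is the indicator vector of the half containing $i$. Then, $D_{ij}^{(t)}=\delta$ on cross pairs and $D_{ij}^{(t)}=\delta n/(n-1)$ on inner pairs.

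**Theorem 3.** *Consider the above data with $\delta\ge6\sqrt{\alpha\beta}$, and let $\mathcal M$ be the chain. Put*

$$\kappa:=\begin{cases}\dfrac{8\pi\sqrt{\alpha\beta}}{mT\delta}&(\ell_1\text{ model},\ T\ge2,\ \gamma>0),\\[2mm]\dfrac{2\sqrt{\alpha\beta}}{\sqrt m\,\delta}&(\text{static or Tikhonov model}).\end{cases}$$

*For all admissible $\rho,\tau_1,\tau_2$, there are initial points arbitrarily close to $\mathbb O^*$ for which*

$$\liminf_{k\to\infty}\ \mathrm{dist}(u^k,\mathbb O^*)^{1/k}\ge e^{-\kappa}.$$

*In the $\ell_1$ model, the edge weights themselves converge slowly. There is a constant $c_0>0$, independent of $k$, such that for each $k$ some initial point gives $\|w^{k+1}-w^*\|\ge c_0e^{-\kappa k}\,\mathrm{dist}(u^0,\mathbb O^*)>0$.*

The proof is in Appendix F.

**Remark 1.** *Suppose that $\gamma\le\delta/2$ in the $\ell_1$ model, or $\gamma\le\delta^2/(2\alpha)$ in the Tikhonov model. Then $\Lambda\le4\delta$, so $\kappa\le32\pi/(mT\chi)$ and $\kappa\le8/(\sqrt m\,\chi)$, respectively. Every value $\chi\ge14$ arises from such an instance. Thus, for even $m\ge4$ and $\chi\ge14$, the worst-case convergence factor of optimally tuned pADMM-GL on the chain is $1-\Theta(1/(mT\chi))$ for the $\ell_1$ model with $T\ge2$. It is $1-\Theta(1/(\sqrt m\,\chi))$ for the static and Tikhonov models.*

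## IV. A Method with a Dimension-Free Rate

Theorem 3 is a limitation of pADMM-GL, and it can be avoided by making two changes.

First, we keep the temporal regularizer in the primal function $F(w):=f(w)+g_2(B'w)$, which is separable across node pairs. Second, we use Lemma 1 to restrict the remaining multiplier to $(0,\Lambda]^{Tm}$. On this box, the barrier is strongly convex. The stochastic primal–dual scheme of [19], [20] then becomes applicable.

Partition the node pairs into $b$ classes, so that every node lies in at most $\nu$ pairs of each class. Let $w_{[j]}$ contain the weights of the pairs in class $j$ in all time slots, and write $F(w)=\sum_jF_j(w_{[j]})$. Put

$$\hat\chi:=\sqrt\nu\,\chi,\qquad\tau:=\frac1{2\beta\hat\chi},\qquad\sigma:=\frac{\beta\hat\chi}{b\nu},\qquad\theta:=1-\frac2{b(\hat\chi+2)}.$$

Start from $w^{-1}=w^0=0$ and $y^0=\Lambda\mathbf 1\in\mathbb R^{Tm}$. In iteration $k$, draw a class $j$ uniformly and independently, and compute

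$$\begin{aligned}z^k&=y^k-\sigma B\big(w^k+\theta b(w^k-w^{k-1})\big),\\ y^{k+1}&=\min\Big\{\Lambda,\ \tfrac12\Big(z^k+\sqrt{(z^k)^2+4\alpha\sigma}\Big)\Big\},\\ w_{[j]}^{k+1}&=\mathrm{prox}_{\tau F_j}\big(w_{[j]}^k+\tau(B^\top y^{k+1})_{[j]}\big).\end{aligned}\tag{15}$$

The other blocks of $w$ are left unchanged.

**Theorem 4.** *For both models, every temporal graph, and all $k\ge0$, the iterates of (15) satisfy*

$$\mathbb E\|w^k-w^*\|^2\le\frac{\alpha Tm}\beta\,\theta^k\le2m\chi^2\,\theta^k\,\|w^*\|^2.$$

The proof is in Appendix G.

For the $\ell_1$ model on the chain, $\mathrm{prox}_{\tau F_j}$ is computed pair by pair. One solves a one-dimensional total variation denoising problem, which takes $\mathcal O(T)$ operations [21], and then takes the positive part. The last step is valid because it never reverses the sign of a difference, so the subgradient certifying the unconstrained solution remains a subgradient. If $Bw^k$ is updated incrementally, an iteration costs $\mathcal O(Tm\nu)$ operations. The same cost bound holds for the static model.

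Two partitions are of particular interest. The counts below are for relative root-mean-square error $\varepsilon$.

- With $b=1$ and $\nu=m-1$, the method is deterministic and needs $\mathcal O(\sqrt m\,\chi\log(m\chi/\varepsilon))$ passes.
- Assign the pair $\{i,i'\}$ to the class $i+i'\bmod m$. Each class is then a matching, so $b=m$ and $\nu=1$. The method needs $\mathcal O(\chi\log(m\chi/\varepsilon))$ passes, that is, $\mathcal O(\chi Tm^2\log(m\chi/\varepsilon))$ operations.

For the other models, the iteration counts are the same, and the cost of an iteration depends on that of $\mathrm{prox}_{\tau F_j}$.

## V. Conclusion

We have replaced the local, qualitative convergence guarantee for pADMM-GL by a global, explicit one. On the chain, its dependence on $m$, $T$, and $\chi$ is sharp. We have also shown that a different splitting removes $m$ and $T$ from the rate.

Our results are theoretical, and the absolute constants have not been optimized. The lower bound concerns pADMM-GL with fixed parameters. We leave open whether the factor $\chi$ is necessary for all first-order methods on the time-varying models.

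## Appendix

### A. Proof of Lemma 1

Fix $\lambda^*\in\mathbb Y^*$. We index the coordinates of $\lambda_1^*$ by $a=(i,t)$ and those of $w$ by $e=(\{i,j\},t)$. The *endpoints* of $e$ are $a=(i,t)$ and $a'=(j,t)$. By (3),

$$\lambda^*_{1,a}+\lambda^*_{1,a'}\le\pi_e:=2d_e+2\beta w_e^*-(B'^\top\lambda_2^*)_e,\quad\text{with equality if }w_e^*>0.\tag{16}$$

In the $\ell_1$ model, $\|\lambda_2^*\|_\infty\le\gamma$. In the Tikhonov model, $\lambda_2^*=-2\gamma B'w^*$. Moreover, $(B'^\top B'w^*)_e\le\Delta w_e^*$, because $E^\top E$ is a graph Laplacian and $w^*\ge0$. Therefore,

$$\pi_e\le\begin{cases}2d_e+\gamma\Delta+2\beta w_e^*&(\ell_1\text{ model}),\\2d_e+2(\beta+\gamma\Delta)w_e^*&(\text{Tikhonov model}).\end{cases}\tag{17}$$

For each $a$, fix a pair $e(a)$ that has $a$ as an endpoint and satisfies $d_{e(a)}\le\delta$. We have $w^*_{e(a)}\le(Bw^*)_a=\alpha/\lambda_{1,a}^*$.

Since $\lambda_1^*>0$, (16) and (17) give $\lambda^*_{1,a}\le A_1+A_2/\lambda^*_{1,a}$. Here, $(A_1,A_2)=(2\delta+\gamma\Delta,\,2\alpha\beta)$ in the $\ell_1$ model and $(A_1,A_2)=(2\delta,\,2\alpha(\beta+\gamma\Delta))$ in the Tikhonov model. Hence $\lambda_{1,a}^*\le A_1+\sqrt{A_2}=\Lambda$.

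It follows that $Bw^*\ge(\alpha/\Lambda)\mathbf 1$, so $2m\|w^*\|^2\ge\|Bw^*\|^2\ge Tm\alpha^2/\Lambda^2$. This is the lower bound on $\|w^*\|^2$. For the upper bound, (16) and $\lambda_2^{*\top}v_2^*\le0$ give

$$2d^\top w^*+2\beta\|w^*\|^2=\lambda^{*\top}v^*\le\lambda_1^{*\top}v_1^*=\alpha Tm.\qquad∎$$

### B. Proof of Lemma 2

Consider the vectors $z'$ that lie coordinate-wise between $z$ and $z^*$ and satisfy $E^\top z'\le b$. They form a non-empty compact set. Choose one that minimizes $\|z'-z\|_1$, and let $\phi:=z'-z$. By minimality, $\phi$ vanishes on the zero rows of $E$.

Orient the edges in the support of $\phi$ so that $|\phi|$ is a flow whose inflow minus outflow at $t$ equals $(E^\top\phi)_t$. This flow has no directed cycle, since reducing it along a cycle would contradict minimality. Hence it is a sum of flows along simple paths, each leading from a vertex with net outflow to a vertex with net inflow.

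Let $t$ have positive net outflow. Slightly reducing the flow along a path that starts at $t$ increases $(E^\top z')_t$ and increases no other coordinate. Minimality therefore forces $(E^\top z')_t=b_t$. Thus, the net outflow at $t$ equals $(E^\top z-b)_t$.

The path flows consequently have total value at most $\|(E^\top z-b)_+\|_1$. Each path has fewer than $T$ edges, so

$$\|\phi\|\le\sqrt T\,\|(E^\top z-b)_+\|_1\le T\,\|(E^\top z-b)_+\|.\qquad∎$$

### C. Proof of Theorem 1

We may assume that $\psi(y)<\infty$. Fix $\lambda^*\in\mathbb Y^*$, and write $r=r(y)$ and $y=[y_1;y_2]$. The supremum in (8) separates as $\psi(y)=\psi_1+\psi_2$, with $\psi_1,\psi_2\ge0$. Direct computation shows that $y_1>0$ and

$$\psi_1=\alpha\sum_a\Big(\frac{y_{1,a}}{\lambda^*_{1,a}}-1-\log\frac{y_{1,a}}{\lambda^*_{1,a}}\Big)\ge\frac\alpha2\sum_a\frac{(y_{1,a}-\lambda^*_{1,a})^2}{\max\{y_{1,a},\lambda^*_{1,a}\}^2},\tag{18}$$

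where the inequality follows from Taylor's theorem. In the $\ell_1$ model, finiteness of $\psi_2$ means that $\|y_2\|_\infty\le\gamma$. In the Tikhonov model, $\|y_2-\lambda_2^*\|^2=4\gamma\psi_2$.

*1) Step 1 (the block $y_1$):* Call $a$ *large* if $y_{1,a}>8\Lambda$. By (18) and Lemma 1, the other coordinates contribute at most $128\Lambda^2\psi_1/\alpha$ to $\|y_1-\lambda_1^*\|^2$.

Let $a$ be large, let $e=e(a)$ be as in Appendix A, and let $a'$ be its other endpoint. We have $\pi_e\le2\Lambda$. Indeed, this follows from (16) and Lemma 1 if $w_e^*>0$, and from (17) if $w_e^*=0$. With $\xi:=B'^\top(y_2-\lambda_2^*)$, the definition of $r$ gives

$$y_{1,a}+y_{1,a'}\le r_e+|\xi_e|+2\Lambda.$$

The left-hand side exceeds $8\Lambda$. In the $\ell_1$ model, $|\xi_e|\le2\gamma\Delta\le2\Lambda$, so $y_{1,a}+y_{1,a'}\le2r_e$. In the Tikhonov model, we get $y_{1,a}+y_{1,a'}\le2(r_e+|\xi_e|)$.

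A large coordinate satisfies $|y_{1,a}-\lambda_{1,a}^*|\le y_{1,a}$. Each $e$ can be selected only by its two endpoints, and $y_{1,a}^2+y_{1,a'}^2\le(y_{1,a}+y_{1,a'})^2$. Summing over the selected pairs yields

$$\|y_1-\lambda_1^*\|^2\le\frac{128\Lambda^2}\alpha\psi_1+\begin{cases}4\|r\|^2&(\ell_1\text{ model}),\\8\|r\|^2+8\|\xi\|^2&(\text{Tikhonov model}).\end{cases}\tag{19}$$

*2) Step 2 (the Tikhonov model):* Here, $\|\xi\|^2\le2\Delta\|y_2-\lambda_2^*\|^2=8\gamma\Delta\psi_2$. Thus

$$\|y-\lambda^*\|^2\le\frac{128\Lambda^2}\alpha\psi_1+68\gamma\Delta\,\psi_2+32\beta\cdot\frac{\|r\|^2}{4\beta}.$$

Since $\beta+\gamma\Delta\le\Lambda^2/(2\alpha)$, inequality (9) follows.

*3) Step 3 (the $\ell_1$ model):* Apply Lemma 2 to each node pair, using the corresponding blocks of $y_2$, $\lambda_2^*$, and $2d+2\beta w^*-B^\top\lambda_1^*$ as $z$, $z^*$, and $b$. We obtain $y'=[\lambda_1^*;y_2']$ with $\|y_2'\|_\infty\le\gamma$, $C^\top y'\le2d+2\beta w^*$, and

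$$\|y_2'-y_2\|\le T\big(\|r\|+\sqrt{2(m-1)}\,\|y_1-\lambda_1^*\|\big).$$

We claim that $y'\in\mathbb Y^*$. By (16) and $-\lambda_2^*\in\partial g_2(v_2^*)$,

$$0\le w^{*\top}(2d+2\beta w^*-C^\top y')=(\lambda_2^*-y_2')^\top v_2^*=-\gamma\|v_2^*\|_1-y_2'^\top v_2^*\le0.$$

Equality holds throughout. This means that $C^\top y'\in\partial f(w^*)$ and $-y_2'\in\partial g_2(v_2^*)$, which proves the claim.

By the Cauchy–Schwarz inequality and (19),

$$\|y-y'\|^2\le2mT^2\big(\|r\|^2+\|y_1-\lambda_1^*\|^2\big)\le\vartheta^2\Big(\frac{128\Lambda^2}\alpha\psi_1+20\beta\cdot\frac{\|r\|^2}{4\beta}\Big).$$

Since $\beta\le\Lambda^2/(2\alpha)$, inequality (9) follows. ∎

### D. Proof of Lemma 3

Let $\eta:=1/(\rho\tau_2)$. Then,

$$h=\rho(\eta-1),\qquad h\|C\|^2\le\frac{\eta-1}{\tau_1},\qquad N=\max\Big\{4\eta,\frac\eta{\beta\tau_1},\frac\Gamma\rho\Big\}.$$

For any vector $u$, the blocks of $e=Pu=[e_w;e_v;e_\lambda]$ satisfy

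$$\|e_v\|^2\le\rho\eta\|u\|_P^2,\qquad\|e_\lambda\|^2\le\frac1\rho\|u\|_P^2,\qquad\|e_w+C^\top e_v\|^2\le\frac\eta{\tau_1}\|u\|_P^2.\tag{20}$$

To see this, apply $\langle e,u'\rangle\le\|u\|_P\|u'\|_P$ to vectors $u'$ of the forms $[0;v;0]$, $[0;0;\lambda]$, and $[w;Cw;0]$.

*1) Part (1):* Write $u^*=[w^*;v^*;\lambda^*]$, and define

$$e^k:=P(u^{k-1}-u^k),\qquad s_k:=\|u^k-u^{k-1}\|_P,\qquad\omega_k:=\langle e^k,u^k-u^*\rangle.$$

Then,

$$\tfrac12\|u^{k-1}-u^*\|_P^2-\tfrac12\|u^k-u^*\|_P^2=\omega_k+\tfrac12s_k^2.\tag{21}$$

Put $\zeta^k:=e_w^k+C^\top\lambda^k$ and $y^k:=\lambda^k-e_v^k$. By (7), we have $\zeta^k\in\partial f(w^{k+1})$, $-y^k\in\partial g(v^k)$, and $e_\lambda^k=Cw^{k+1}-v^k$. Expanding $\omega_k$ gives

$$\omega_k=\langle\zeta^k-C^\top\lambda^*,w^{k+1}-w^*\rangle+\langle\lambda^*-y^k,v^k-v^*\rangle.$$

The first term is at least $2\beta\|w^{k+1}-w^*\|^2$, by strong convexity. The supremum defining $\psi(y^k)$ is attained at $v^k$, and $g(v^*)-g(v^k)\le\langle\lambda^*,v^k-v^*\rangle$. So the second term is at least $\psi(y^k)$. Thus

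$$\omega_k\ge2\beta\|w^{k+1}-w^*\|^2+\psi(y^k)\ge0.\tag{22}$$

By (21) and (22), $\|u^k-u^*\|_P$ is non-increasing and $\sum_k(\omega_k+s_k^2/2)=\Omega$. This proves the first bound.

Since $v^k-v^*=C(w^{k+1}-w^*)-e_\lambda^k$, (20) and (22) give

$$\begin{aligned}\|u^k-c^k\|_P^2&=\|w^{k+1}-w^*\|^2/\tau_1+h\|v^k-v^*\|^2\\&\le\frac{2\eta}{\tau_1}\|w^{k+1}-w^*\|^2+2\eta s_k^2\le N\big(\omega_k+\tfrac12s_k^2\big).\end{aligned}$$

Summing over $k$ proves the second bound.

*2) Part (2):* Let $\bar w,\bar\lambda,\bar y,\bar e$ be the averages of $w^{k+1},\lambda^k,y^k,e^k$ over $k=1,\dots,J$. Note that $\bar e=P(u^0-u^J)/J$.

Every element of $\partial f(w)$ is at most $2d+2\beta w$, and $C^\top y^k=\zeta^k-e_w^k-C^\top e_v^k$. Hence

$$C^\top\bar y-2d-2\beta w^*\le2\beta(\bar w-w^*)-(\bar e_w+C^\top\bar e_v).$$

By (20),

$$\frac{\|r(\bar y)\|^2}{4\beta}\le2\beta\|\bar w-w^*\|^2+\frac{\eta s^2}{2\beta\tau_1}.$$

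Jensen's inequality and (22) give $\psi(\bar y)+2\beta\|\bar w-w^*\|^2\le\Omega/J$. Theorem 1 now yields

$$\frac1\rho\,\mathrm{dist}^2(\bar y,\mathbb Y^*)\le N\Big(\frac\Omega J+\frac{Ns^2}2\Big).$$

By (20), we also have $\|\bar\lambda-\bar y\|/\sqrt\rho\le\sqrt\eta\,s\le\sqrt N\,s/2$. Since $\mathrm{dist}_P(\bar c,\mathbb O^*)=\mathrm{dist}(\bar\lambda,\mathbb Y^*)/\sqrt\rho$, part (2) follows.

*3) Part (3):* Write $x^k:=[w^{k+1};v^k]$ and $x^*:=[w^*;v^*]$, and let $\mathcal L^*$ be the optimal value of (2). The Lagrangian is convex in $x$ and affine in $\lambda$. Thus, (7) implies that for every $u=[x;\lambda]$,

$$\mathcal L(x^k;\lambda)-\mathcal L(x;\lambda^k)\le\langle e^k,u^k-u\rangle\le\tfrac12\|u^{k-1}-u\|_P^2-\tfrac12\|u^k-u\|_P^2.\tag{23}$$

We also have $\mathcal L(x^*;\lambda)=\mathcal L^*\le\mathcal L(x;\lambda^*)$ for all $x$ and $\lambda$.

Let $1\le j<i\le J$. Apply (23) first with $k=i$ and $u=c^j$. Then apply its first inequality with $k=j$ and $u=[x^i;\lambda^*]=u^*+(u^i-c^i)$. This gives

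$$\begin{aligned}\tfrac12\|u^i-c^j\|_P^2-\tfrac12\|u^{i-1}-c^j\|_P^2&\le\mathcal L^*-\mathcal L(x^i;\lambda^j)\\&\le\mathcal L(x^j;\lambda^*)-\mathcal L(x^i;\lambda^j)\\&\le\omega_j+\langle u^j-u^{j-1},u^i-c^i\rangle_P.\end{aligned}$$

Sum over all such $i$ and $j$. The left-hand side telescopes in $i$, and the last term telescopes in $j$. We obtain

$$\frac12\sum_{j=1}^J\|u^J-c^j\|_P^2\le\frac12\sum_{j=1}^J\|u^j-c^j\|_P^2+J\Omega+\sum_{i=1}^J\langle u^{i-1}-u^0,u^i-c^i\rangle_P.$$

We have $\|u^{i-1}-u^0\|_P\le2R$. By part (1) and the Cauchy–Schwarz inequality, the right-hand side is at most $N\Omega/2+J\Omega+2R\sqrt{JN\Omega}$. Multiplying by $2/J$ and applying Jensen's inequality proves part (3). ∎

### E. Proof of Corollary 2

Let $\tilde w:=\mathrm{prox}_f(w+C^\top\lambda)$, $\tilde v:=\mathrm{prox}_g(v-\lambda)$, and $\tilde u:=[\tilde w;\tilde v;\lambda]$. As in [1, Appendix E],

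$$e:=[w-\tilde w;\ v-\tilde v;\ C\tilde w-\tilde v]\in\Pi(\tilde u).$$

We have $\|u-\tilde u\|\le\|\Pi^{\rm p}(u)\|$ and, by the triangle inequality, $\|e\|\le(2+L)\|\Pi^{\rm p}(u)\|$.

The points $u^0:=\tilde u+P^{-1}e$ and $u^1:=\tilde u$ satisfy (7), with $s=\|e\|_{P^{-1}}$. Let $u^*$ be the KKT point nearest to $\tilde u$ in the $P$-norm, and let $R_1:=\|\tilde u-u^*\|_P$. Then $\Omega\le sR_1+s^2/2$. By (13), $R_1^2\le4N^2(sR_1+s^2/2)$, which implies $R_1\le5N^2s$.

Hence $\mathrm{dist}(\tilde u,\mathbb O^*)\le5N^2\|e\|/\lambda_{\min}(P)$. The triangle inequality completes the proof. ∎

### F. Proof of Theorem 3

We linearize the iteration at a KKT point, find a slowly decaying eigenvector for each choice of parameters, and then return to the nonlinear iteration.

*1) Step 1 (linearization):* Let $\hat w>0$ solve $n\hat w(\delta+\beta\hat w)=\alpha$, and put $\hat\lambda:=\delta+\beta\hat w$. Then,

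$$\delta\le\hat\lambda\le\delta+\frac{\alpha\beta}{n\delta}<\frac{\delta n}{n-1}.$$

Thus, a KKT point $u^*$ is obtained by taking $w^*=\hat w$ on cross pairs, $w^*=0$ on inner pairs, $v_1^*=n\hat w\mathbf 1$, $\lambda_1^*=\hat\lambda\mathbf 1$, and $v_2^*=\lambda_2^*=0$. Inequality (16) is strict on inner pairs. The Hessian of the barrier at $v_1^*$ is $qI$, where

$$q:=\hat\lambda^2/\alpha\ge\delta^2/\alpha\ge36\beta.$$

Let $\Phi:u^{k-1}\mapsto u^k$ be the map given by (5b), (5c), and (5a), in this order. Any orbit $u^{-1},u^0,u^1,\dots$ of $\Phi$ is, from $u^0$ onward, a run of pADMM-GL. Its initial point consists of the $w$-block of $u^{-1}$ and the other blocks of $u^0$.

Let $\mathcal U$ be the subspace on which $w,v_2,\lambda_2$ vanish for inner pairs and $v_2,\lambda_2$ vanish for zero rows of $E$. Near $u^*$, step (5a) sets the inner weights to zero and leaves the cross weights positive. In the $\ell_1$ model, the soft thresholding in (5b) returns $v_2=0$ near $u^*$. Hence $\Phi$ is smooth near $u^*$ and locally maps $u^*+\mathcal U$ into itself. Let $\mathcal J$ be its Jacobian at $u^*$, restricted to $\mathcal U$.

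The non-zero rows of $E$ are linearly independent. So the equality in (16) forces every optimal $\lambda_2$ to vanish on these rows for all cross pairs. Consequently, $\mathbb O^*-u^*$ is orthogonal to $\mathcal U$, and

$$\mathrm{dist}(u,\mathbb O^*)=\|u-u^*\|\quad\text{for all }u\in u^*+\mathcal U.\tag{24}$$

Now differentiate (7), replacing the row for $v_2$ by $v_2^k=0$ in the $\ell_1$ model. The resulting linear equations determine the output from the input. Write $q_s:=q-hs$. Let $\xi=[w;v;\lambda]$ be a non-zero, possibly complex, vector in $\mathcal U$ with $v_2=0$. In the Tikhonov model, suppose also that $\lambda_2=0$. Substituting the input $(1+s)\xi$ and the output $\xi$ shows that $\xi$ is an eigenvector of $\mathcal J$ with eigenvalue $1/(1+s)$ whenever

$$\begin{aligned}(2\beta-s/\tau_1)w&=(1-s)C^\top\lambda\quad\text{on cross pairs},\\ \lambda_1&=-q_sv_1,\\ s\lambda/\rho+v&=(1+s)Cw.\end{aligned}\tag{25}$$

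*2) Step 2 (a slow eigenvector):* We show that (25) has a solution with $|1+s|\le1+\kappa$. Note that admissibility implies $\rho\tau_1\le1/m$.

One solution is available in both models. Let $w$ be constant in time, alternate between $+1$ and $-1$ along a 4-cycle of cross pairs, and vanish elsewhere. Then $Cw=0$, so (25) holds with $v=\lambda=0$ and

$$s=2\beta\tau_1.\tag{26}$$

*Static and Tikhonov models.* Take $w=0$, $\lambda_2=0$, and $\lambda_1=-q_sv_1$, where $v_1$ equals $+1$ on one half and $-1$ on the other in every slot. Then $C^\top\lambda$ vanishes on cross pairs, and (25) reduces to $hs^2-qs+\rho=0$.

If the roots are real, the smaller one lies in $(0,2\rho/q]$. Otherwise, $1/h<4\rho/q^2$, and

$$|1+s|^2=1+\frac{q+\rho}h\le\Big(1+\frac{2\rho}q\Big)^2.$$

Together with (26), this gives a solution with

$$|1+s|-1\le\min\{2\beta\tau_1,\,2\rho/q\}\le2\sqrt{\beta\rho\tau_1/q}\le\kappa.$$

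*The $\ell_1$ model.* Let $\varphi\in\mathbb R^T$ be an eigenvector of $E^\top E$ with eigenvalue $\epsilon\ge0$. Let $\mathbf 1_{\rm c}\in\mathbb R^p$ be the indicator vector of the cross pairs. For $s>0$, take

$$v_1=\varphi\otimes\mathbf 1_m,\qquad\lambda_1=-q_sv_1,\qquad w=\frac{1-sq_s/\rho}{(1+s)n}\,\varphi\otimes\mathbf 1_{\rm c},\qquad\lambda_2=\frac{\rho(1+s)}sB'w.$$

The last two equations of (25) hold by construction. The first is equivalent to $Q_\epsilon(s)=0$, where

$$Q_\epsilon(s):=\Big(2\beta-\frac s{\tau_1}-\frac{(1-s^2)\rho\epsilon}s\Big)\Big(1-\frac{sq_s}\rho\Big)+(1-s^2)mq_s.$$

At a root $s\in(0,1)$, we have $w\ne0$. Indeed, $w=0$ would mean $sq_s=\rho$, and then $Q_\epsilon(s)>0$.

The Laplacian of the chain has the eigenvalues $0$ and $\epsilon_1:=4\sin^2(\pi/(2T))\le\min\{2,\pi^2/T^2\}$. Put

$$\bar s:=\frac2m\sqrt{\frac{\epsilon_1\beta}q},\qquad s_0:=\frac{2\rho\epsilon_1}{mq}.$$

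Using $m\ge4$, the bounds on $q$, and $\rho\tau_1\le1/m$, we get

$$\bar s<\tfrac18,\qquad4\bar s\le\kappa,\qquad s_0q/\rho\le1,\qquad2\beta\tau_1s_0\le\bar s^2.$$

If $2\beta\tau_1\le\bar s$, we use (26). Otherwise, $s_0<\bar s<2\beta\tau_1$, and there are two cases.

- Suppose that $hs_0\le q/2$. Then $q/2\le q_{s_0}\le q$ and $0\le1-s_0q_{s_0}/\rho\le1$. It follows that $Q_{\epsilon_1}(s_0)\ge(1-s_0^2)(mq/2-\rho\epsilon_1/s_0)=0$. Since $Q_{\epsilon_1}(s)\to-\infty$ as $s\downarrow0$, there is a root in $(0,s_0]$.
- Suppose that $hs_0>q/2$. Let $s_1:=2q/h$, so that $s_1<4s_0<1/2$. Then $q_{s_1}=-q$ and $1+s_1q/\rho\le5$, which gives $Q_0(s_1)\le10\beta-3q<0$. Since $Q_0(s)\to2\beta+mq>0$ as $s\downarrow0$, there is a root in $(0,s_1)$.

In every case, (25) has a real solution with $0<s\le4\bar s\le\kappa$ and $w\ne0$.

*3) Step 3 (the nonlinear iteration):* By Step 2, the spectral radius $\varrho$ of $\mathcal J$ is at least $1/(1+\kappa)\ge e^{-\kappa}$. By Theorem 2, Lemma 3, and (24), orbits that start in $u^*+\mathcal U$ close enough to $u^*$ stay close to $u^*$ and converge to it.

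Split $\mathcal U=\mathcal U_1\oplus\mathcal U_2$ into $\mathcal J$-invariant subspaces, where $\mathcal U_1$ corresponds to the eigenvalues of modulus $\varrho$. There are norms $|\cdot|$ on these subspaces and numbers $\varrho_1>\varrho_2\ge0$ such that

$$|\mathcal J\xi_1|\ge\varrho_1|\xi_1|\ \text{ on }\mathcal U_1,\qquad|\mathcal J\xi_2|\le\varrho_2|\xi_2|\ \text{ on }\mathcal U_2.$$

Since $\Phi(u^*+\xi)=u^*+\mathcal J\xi+o(\|\xi\|)$, the iteration preserves the cone $\{\xi\ne0:|\xi_2|\le|\xi_1|\}$ near $u^*$. Along an orbit in this cone, $\xi_1^{k+1}=\mathcal J\xi_1^k+o(|\xi_1^k|)$. This relation holds in every norm on $\mathcal U_1$, and the norm can be chosen to make $\varrho_1$ arbitrarily close to $\varrho$. Hence $\liminf_k\|u^k-u^*\|^{1/k}\ge\varrho$. By (24), this proves the first assertion.

For the second assertion, let $\xi$ be the real eigenvector found in Step 2. Its $w$-block $\xi_w$ is non-zero. Start from $u^{-1}=u^*+t\xi$. For fixed $k$, as $t\to0$,

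$$\frac{\|w^{k+1}-w^*\|}{\mathrm{dist}(u^0,\mathbb O^*)}\to(1+s)^{-k}\,\frac{\|\xi_w\|}{\|\xi\|}.$$

We may therefore take $c_0=\|\xi_w\|/(2\|\xi\|)$. ∎

### G. Proof of Theorem 4

The argument follows [19], [20]; we give it in full. Let

$$H(y):=-\alpha\mathbf 1^\top\log y+\iota_{\{y\le\Lambda\mathbf 1\}}(y).$$

This function is strongly convex with modulus $\mu_H:=\alpha/\Lambda^2$, and $y^{k+1}=\mathrm{prox}_{\sigma H}(z^k)$. By (3) and Lemma 1,

$$-Bw^*\in\partial H(\lambda_1^*),\qquad B^\top\lambda_1^*\in\partial F(w^*).$$

Write $\tilde w^k:=w^k-w^*$, $\tilde y^k:=y^k-\lambda_1^*$, and $\phi^k:=w^k-w^{k-1}$. Put

$$A_w:=\frac1{2\tau}+2\beta=\beta(\hat\chi+2),\qquad A_y:=\frac1{2\sigma}+\mu_H=\frac1{2\sigma}\Big(1+\frac2{b\hat\chi}\Big).$$

Then, $bA_w-2\beta=\theta bA_w$ and $1/(2\sigma)\le\theta A_y$.

The vector $\phi^k$ is supported on one class, so $\|B\phi^k\|^2\le2\nu\|\phi^k\|^2$. Since $\sigma b\nu=1/(2\tau)$, Young's inequality gives

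$$b\,|\langle y,B\phi^k\rangle|\le\frac{\|y\|^2}{2\sigma}+\frac{b\|\phi^k\|^2}{2\tau}\quad\text{for all }y.\tag{27}$$

Strong monotonicity of $\partial H$ yields

$$A_y\|\tilde y^{k+1}\|^2+\frac{\|y^{k+1}-y^k\|^2}{2\sigma}\le\frac{\|\tilde y^k\|^2}{2\sigma}-\langle\tilde y^{k+1},B\tilde w^k+\theta bB\phi^k\rangle.\tag{28}$$

Let $w^+:=\mathrm{prox}_{\tau F}(w^k+\tau B^\top y^{k+1})$ be the result of updating all blocks. Strong monotonicity of $\partial F$ yields

$$A_w\|w^+-w^*\|^2+\frac{\|w^+-w^k\|^2}{2\tau}\le\frac{\|\tilde w^k\|^2}{2\tau}+\langle\tilde y^{k+1},B(w^+-w^*)\rangle.\tag{29}$$

Let $\mathbb E_k$ denote the expectation over the class drawn in iteration $k$. The vector $y^{k+1}$ does not depend on this draw. Each block is updated with probability $1/b$, so

$$\begin{aligned}\|w^+-w^*\|^2&=b\,\mathbb E_k\|\tilde w^{k+1}\|^2-(b-1)\|\tilde w^k\|^2,\\ \|w^+-w^k\|^2&=b\,\mathbb E_k\|\phi^{k+1}\|^2,\\ w^+-w^*&=\tilde w^k+b\,\mathbb E_k\phi^{k+1}.\end{aligned}$$

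Define

$$V_k:=bA_w\|\tilde w^k\|^2+A_y\|\tilde y^k\|^2+\frac{b\|\phi^k\|^2}{2\tau}-b\langle\tilde y^k,B\phi^k\rangle.$$

Adding (28) and (29) and using the three identities gives

$$\mathbb E_kV_{k+1}\le\theta bA_w\|\tilde w^k\|^2+\theta A_y\|\tilde y^k\|^2-\theta b\langle\tilde y^{k+1},B\phi^k\rangle-\frac{\|y^{k+1}-y^k\|^2}{2\sigma}.$$

By (27) with $y=y^{k+1}-y^k$, the right-hand side is at most $\theta V_k$. By (27) with $y=\tilde y^k$, we have $V_k\ge bA_w\|\tilde w^k\|^2$. Since $\phi^0=0$, it follows that

$$\mathbb E\|\tilde w^k\|^2\le\theta^k\Big(\|w^*\|^2+\frac{A_y}{bA_w}\|\tilde y^0\|^2\Big).$$

Finally, $A_y/(bA_w)\le\nu/(2\beta^2\hat\chi^2)=\alpha/(2\beta\Lambda^2)$ and $\|\tilde y^0\|^2\le Tm\Lambda^2$. The two bounds on $\|w^*\|^2$ in Lemma 1 now give the two inequalities of the theorem. ∎
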